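# Matrix-valued Fritz John multipliers and Newton-type methods for structured generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for the Fritz John (FJ) system of a generalized Nash equilibrium problem are known to converge locally fast if all problem functions are generic. We show that, once the sparsity of the constraints is prescribed, the underlying error bound can fail persistently, and the methods can converge to points that are not equilibria. We overcome this by means of matrix-valued FJ multipliers. For any player-convex game with $C^\infty$ data and inequality constraints, we consider linear perturbations that preserve sparsity, sharing and convexity and leave all affine constraints unchanged. For almost every such perturbation, the distance to the equilibrium set, if this set is nonempty, is equivalent on compact sets to a backward error that can be evaluated by linear programming and bisection. Moreover, the LP-Newton method and the constrained Levenberg–Marquardt method, suitably initialized and scaled, converge quadratically to an equilibrium from every strategy vector close enough to any given equilibrium. No constraint qualification, strict complementarity or local uniqueness is assumed, and the given equilibrium need not have Lagrange multipliers.

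*2020 Mathematics Subject Classification.* 49M15, 90C31, 90C33, 91A10.

*Key words and phrases.* Generalized Nash equilibrium problem, matrix-valued Fritz John multipliers, backward error, generic error bound, LP-Newton method, constrained Levenberg–Marquardt method.

## 1. Introduction

We study a generalized Nash equilibrium problem (GNEP) in which player $\nu\in\{1,\dots,N\}$ chooses $x^\nu\in\mathbb R^{n_\nu}$ and, given the choices $x^{-\nu}$ of the others, faces the problem

$$\theta_\nu(x^\nu,x^{-\nu})\to\min_{x^\nu}\quad\text{s.t.}\quad g_i(x^\nu,x^{-\nu})\le0\quad(i\in I_\nu).\tag{1.1}$$

The functions $\theta_1,\dots,\theta_N,g_1,\dots,g_m$ are of class $C^2$ on $\mathbb R^n$, where $n=n_1+\dots+n_N$. The sets $I_\nu\subseteq\{1,\dots,m\}$ may overlap in any way, so a constraint can be private or shared by any group of players. Constraints that do not depend on $x^\nu$ are left out of $I_\nu$. Affine equations may be included as pairs of inequalities.

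A point $x$ with $g(x)\le0$ is an *equilibrium* if $x^\nu$ solves (1.1) for every $\nu$. We write $E$ for the set of equilibria and $X$ for the set of feasible points at which all players have Karush–Kuhn–Tucker (KKT) multipliers. The game is *player-convex* if the functions in (1.1) are convex in $x^\nu$ for every $\nu$. In that case $X\subseteq E$.

Most of the local theory of GNEPs concerns a neighborhood of a given KKT pair. This applies to the error bounds and Newton-type methods in [5, 10, 13], to the recent sequential linear complementarity method in [3], and to the stability results in [19]. With shared constraints, however, equilibria outside $X$ can survive all small perturbations, as Dorsch, Jongen and Shikhman observed [4]. The KKT residual can even stay away from zero on a whole neighborhood of an equilibrium [2]. The approach of [4] is to work with the Fritz John (FJ) system. Building on it, Fischer and Herrich [9] proved that, for a Whitney open and dense set of games with shared constraints, a full row rank condition holds at every FJ point. They deduced error bounds and local fast convergence of two Newton-type methods without strict complementarity.

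Two difficulties remain. First, the perturbations behind this result may make every constraint nonlinear and dependent on every variable. The result therefore gives no information about a class of models with bounds, linear budgets or other sparse constraints. Second, an FJ point need not be an equilibrium, even in a convex game. Example 6.1 shows that both difficulties occur as soon as one variable is absent from one shared constraint.

This paper resolves both for player-convex games. We start from an arbitrary player-convex game with $C^\infty$ data and perturb only finitely many coefficients, keeping the structure of the constraints. For almost every perturbation we obtain the following results (Theorem 5.3).

- If $E\ne\emptyset$, then on every compact set
$$C^{-1}\beta(x)\le\operatorname{dist}[x,E]\le C\beta(x),$$
where $\beta$ is a computable backward error. In particular, a feasible point of such a set at which no player can gain more than $\alpha$ lies within $O(\sqrt\alpha)$ of an equilibrium.
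- At every $x^0$ close enough to a given equilibrium, linear programming yields starting multipliers and a scaling of the KKT system for which the LP-Newton method and the constrained Levenberg–Marquardt method converge quadratically to an equilibrium. The constants do not depend on the size of the multipliers.
- The set $X$ is dense in $E$, and on compact sets $E$ depends on the perturbation in a locally Lipschitz way.

Without convexity, the error bound and the convergence result hold with $X$ in place of $E$.

The main idea concerns the normalization of multipliers. The FJ system divides a player's stationarity equation by the number $1+\sum_i\lambda_i$. If some $\lambda_i$ tends to infinity, this erases the objective even in directions on which $g_i$ does not depend. We divide by the matrix $\mathrm I+\sum_i\lambda_iP_i$ instead, where $P_i$ projects onto the directions on which $g_i$ does depend. The resulting matrix-valued multipliers are still bounded, and their limits are described by finitely many smooth systems to which Sard's theorem applies.

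We now make the notion of structure precise. Besides the sets $I_\nu$, a *pattern* consists of

- a set $\mathcal L\subseteq\{1,\dots,m\}$ and fixed affine functions $g_i$, $i\in\mathcal L$;
- for all $\nu$ and $i$, a vector $c_i^\nu\in\mathbb R^{n_\nu}$ and a subspace $W_i^\nu\subseteq\mathbb R^{n_\nu}$, where $c_i^\nu=\nabla_{x^\nu}g_i$ and $W_i^\nu=\{0\}$ for $i\in\mathcal L$.

We put $V_i^\nu:=\mathbb Rc_i^\nu+W_i^\nu$ and require $V_i^\nu\ne\{0\}$ for $i\in I_\nu$. A pattern is fixed from now on. The class $\mathcal D$ consists of all $C^2$ games with the prescribed affine constraints and with

$$\nabla_{x^\nu}g_i(x)\in c_i^\nu+W_i^\nu\qquad\text{for all }x,\ \nu,\ i.\tag{1.2}$$

Every game has a *minimal pattern*, in which $\mathcal L$ contains all affine constraints and $c_i^\nu+W_i^\nu$ is the affine hull of the range of $\nabla_{x^\nu}g_i$. Coarser patterns can be read off from a model by listing the variables that enter each constraint nonlinearly. The setting of [9] is $I_\nu=\{1,\dots,m\}$, $\mathcal L=\emptyset$ and $W_i^\nu=\mathbb R^{n_\nu}$.

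A *perturbation* $p$ consists of vectors $a_0^\nu\in\mathbb R^{n_\nu}$ and $a_i^\nu\in W_i^\nu$ $(i\in I_\nu)$ and numbers $b_i$ $(i\notin\mathcal L)$. It replaces $\theta_\nu$ and $g_i$, $i\notin\mathcal L$, by

$$\theta_\nu(x)+(a_0^\nu)^\top x^\nu\qquad\text{and}\qquad g_i(x)+\sum_{\nu:\,i\in I_\nu}(a_i^\nu)^\top x^\nu+b_i.\tag{1.3}$$

The perturbations form a finite-dimensional space $\mathcal P$, and "almost every" refers to Lebesgue measure on $\mathcal P$. They preserve $\mathcal D$ and convexity. For the minimal pattern, they add no new variable to any constraint, and if all constraints are affine, they change only the objectives.

Section 2 introduces the backward error. Section 3 develops the matrix-valued FJ system and a rank condition for it. In Section 4 we derive convergence and error bounds from this condition, and in Section 5 we prove that it holds generically. Section 6 contains two examples.

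Throughout, $\|\cdot\|$ is either the maximum norm or the Euclidean norm $\|\cdot\|_2$, and matrices carry the induced norm. We write $J_\nu:=\{0\}\cup I_\nu$, $V_0^\nu:=W_0^\nu:=\mathbb R^{n_\nu}$, and

$$v_0^\nu(x):=\nabla_{x^\nu}\theta_\nu(x),\qquad v_i^\nu(x):=\nabla_{x^\nu}g_i(x)\quad(i\in I_\nu).$$

The orthogonal projector onto $V_i^\nu$ is $P_i^\nu$, so that $P_i^\nu v_i^\nu(x)=v_i^\nu(x)$ for all $x$. A multiplier $\lambda$ has components $\lambda_i^\nu\ge0$ for $i\in I_\nu$, and we always set $\lambda_0^\nu:=1$. The index $\nu$ is dropped when only one player is considered.

## 2. A backward error for equilibria

We measure how much the values and gradients at $x$ must be changed, with the gradients kept in the spaces $V_i^\nu$, to make $x$ a KKT point. This follows the idea of the componentwise backward error for linear equations [15].

**Definition 2.1.** Let $\eta>0$. A multiplier $\lambda\ge0$ is an *$\eta$-multiplier* at $x$ if $g_i(x)\le\eta$ for all $i$, if $\lambda_i^\nu=0$ whenever $g_i(x)<-\eta$, and if for every $\nu$ there are $e_i^\nu\in V_i^\nu$ with $\|e_i^\nu\|\le\eta$ $(i\in J_\nu)$ and

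$$\sum_{i\in J_\nu}\lambda_i^\nu\big(v_i^\nu(x)-e_i^\nu\big)=0.\tag{2.1}$$

The *backward error* $\beta(x)$ is the infimum of all $\eta$ for which an $\eta$-multiplier at $x$ exists.

Clearly $\beta(x)<\infty$, and $\eta$-multipliers exist for all $\eta>\beta(x)$. Define $\beta_\nu(x)$ in the same way, using only player $\nu$ and the constraints in $I_\nu$. Then

$$\beta(x)=\max\{\beta_1(x),\dots,\beta_N(x),g_1(x),\dots,g_m(x)\}.$$

With the unknowns $f_i=\lambda_ie_i$, the requirements on the $e_i$ become

$$\sum_i\lambda_iv_i(x)=\sum_if_i,\qquad f_i\in V_i,\qquad\|f_i\|\le\eta\lambda_i.$$

For the maximum norm and fixed $\eta$, finding an $\eta$-multiplier thus amounts to one linear feasibility problem per player. Bisection gives $\beta(x)$ to any accuracy.

**Lemma 2.2.** *Consider two games in $\mathcal D$, the second marked by a tilde, and points $x,\tilde x$. If all numbers $|g_i(x)-\tilde g_i(\tilde x)|$ and $\|v_i^\nu(x)-\tilde v_i^\nu(\tilde x)\|$ are at most $\Delta$, then $|\beta(x)-\tilde\beta(\tilde x)|\le\Delta$. The same holds for each $\beta_\nu$. In particular, these functions are Lipschitz continuous on bounded sets.*

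*Proof.* An $\eta$-multiplier at $x$ is an $(\eta+\Delta)$-multiplier for the second game at $\tilde x$, with $\tilde e_i:=e_i+\tilde v_i(\tilde x)-v_i(x)\in V_i$. Exchanging the games gives the other inequality. □

The next result needs no constraint qualification. Its proof uses directions of constancy in the manner of Ben-Tal, Ben-Israel and Zlobec [1].

**Proposition 2.3.**

(a) *If $x^\nu$ is a local minimizer of* (1.1), *then $\beta_\nu(x)=0$. Hence $\beta$ vanishes on $E$.*

(b) *Suppose that the game is player-convex, that all $g_i$ are convex and real analytic on $\mathbb R^n$, and that the pattern is minimal. Then $E=\{x\mid\beta(x)=0\}$.*

*Proof.* (a) Fix $\eta>0$, and let $A$ consist of $0$ and the indices in $I_\nu$ that are active at $x$. The set

$$\Big\{\sum_{i\in A}\lambda_i(v_i(x)-e_i)\ \Big|\ \lambda\ge0,\ \lambda_0=1,\ e_i\in V_i,\ \|e_i\|\le\eta\Big\}$$

is the sum of a ball and finitely many convex cones. We must show that it contains zero. Otherwise some $d\ne0$ has a nonpositive inner product with all its elements. It follows that $d^\top(v_i(x)-e_i)\le0$ for all $i\in A$ and all admissible $e_i$. Taking for $e_i$ a small negative multiple of $P_id$, we obtain

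$$d^\top v_i(x)<0\quad\text{or}\quad P_id=0\qquad(i\in A).\tag{2.2}$$

For $i=0$ the first alternative holds. If $P_id=0$, then $g_i$ is constant along $d$ by (1.2). Thus $x^\nu+td$ is feasible and has a smaller objective value for all small $t>0$, a contradiction.

(b) Let $\beta(x)=0$, so that $g(x)\le0$. Suppose that $x^\nu+d$ is feasible for player $\nu$ and has a smaller objective value. Convexity gives $d^\top v_0(x)<0$, and $d^\top v_i(x)\le0$ for active $i\in I_\nu$. If $d^\top v_i(x)=0$, then $g_i$ vanishes on the segment from $x^\nu$ to $x^\nu+d$, and by analyticity on the whole line. A finite convex function that is constant on a line is constant on each parallel line [16, Corollary 8.6.1]. Hence $d$ is orthogonal to all values of $v_i$, and $P_id=0$ by minimality. So (2.2) holds.

For small $\eta$, an $\eta$-multiplier vanishes on the inactive constraints. By (2.2), the inner product of $d$ with the left-hand side of (2.1) is then negative. This contradicts $\beta(x)=0$. □

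## 3. FJ systems with matrix-valued multipliers

Fix a player. For $\lambda\ge0$ define

$$\Xi(\lambda):=\Big(\mathrm I+\sum_{i\in I_\nu}\lambda_iP_i\Big)^{-1},\qquad M_i(\lambda):=\lambda_i\,\Xi(\lambda)P_i\quad(i\in J_\nu).\tag{3.1}$$

Then $M_0=\Xi$ and $\sum_{i\in J_\nu}M_i=\mathrm I$. Let $\mathcal M_\nu$ be the closure of the set of all tuples $M(\lambda)=(M_i(\lambda))_{i\in J_\nu}$. If all $P_i$ equal $\mathrm I$, then $\mathcal M_\nu$ is the usual simplex of normalized FJ multipliers.

To describe $\mathcal M_\nu$ in general, take an ordered partition $(B_1,\dots,B_q)$ of $J_\nu$ and put

$$U_0:=\{0\},\qquad U_l:=U_{l-1}+\sum_{i\in B_l}V_i\quad(l=1,\dots,q).$$

Let $Q_l$ be the orthogonal projector onto $U_l\cap U_{l-1}^\perp$. The ranges of the $Q_l$ are mutually orthogonal, and $\sum_lQ_l=\mathrm I$ because $V_0=\mathbb R^{n_\nu}$. For $i\in B_l$ we write $R_i:=Q_l$.

The following lemma is a version of two known facts about weighted least squares problems. Their solution operators are bounded independently of the weights [18, 20], and widely separated weights lead to layered least squares [21]. We prove the form needed here.

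**Lemma 3.1.** *The set $\mathcal M_\nu$ is compact. For every $M\in\mathcal M_\nu$ there are an ordered partition of $J_\nu$, numbers $t_i>0$ and a nonsingular matrix $D$ such that*

$$DM_i=t_iR_iP_i\qquad(i\in J_\nu).\tag{3.2}$$

*Proof.* Since $M(\lambda)$ is continuous in $\lambda\ge0$, it suffices to show that every sequence $M(\lambda^k)$ with $\lambda^k>0$ has a subsequence converging to a tuple of the form (3.2).

Pass to a subsequence along which all ratios $\lambda_i^k/\lambda_j^k$, $i,j\in J_\nu$, converge in $[0,\infty]$. Put two indices in the same class if this limit is finite and positive. Order the classes $B_1,\dots,B_q$ by decreasing magnitude. Let $s_l^k$ be the component of $\lambda^k$ belonging to one fixed member of $B_l$, and set

$$t_i:=\lim_k\frac{\lambda_i^k}{s_l^k}>0\quad(i\in B_l),\qquad T_k:=\sum_l\frac1{s_l^k}Q_l.$$

Let $i\in B_j$. For $l>j$ we have $Q_lP_i=0$, and for $l<j$ we have $\lambda_i^k/s_l^k\to0$. Therefore $\lambda_i^kT_kP_i\to t_iR_iP_i$, and

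$$D_k:=T_k\,\Xi(\lambda^k)^{-1}\to D:=\sum_lQ_l\sum_{i\in B_l}t_iP_i.$$

To see that $D$ is nonsingular, let $Dy=0$ and assume inductively that $y\perp U_{l-1}$. The vector $u:=\sum_{i\in B_l}t_iP_iy$ lies in $U_l$ and satisfies $Q_lu=Q_lDy=0$. Hence $u\in U_{l-1}$, and

$$0=y^\top u=\sum_{i\in B_l}t_i\|P_iy\|_2^2.$$

Thus $y\perp U_l$. For $l=q$ this gives $y=0$. Consequently,

$$M_i(\lambda^k)=D_k^{-1}\lambda_i^kT_kP_i\to D^{-1}t_iR_iP_i.\qquad\square$$

In particular, there is a constant $\chi$, depending only on the pattern, with $\sum_i\|M_i\|\le\chi$ for all $\nu$ and all $M\in\mathcal M_\nu$.

We call $(x,M)$, with $M=(M^1,\dots,M^N)$, a *matrix FJ point* if $g(x)\le0$ and, for every $\nu$,

$$M^\nu\in\mathcal M_\nu,\qquad\sum_{i\in J_\nu}M_i^\nu v_i^\nu(x)=0,\qquad g_i(x)M_i^\nu=0\quad(i\in I_\nu).\tag{3.3}$$

For such a point let $\mathcal A:=\{i\mid g_i(x)=0\}$ and

$$\mathcal T:=\{d\in\mathbb R^n\mid g_i'(x)d=0\ \text{ for }i\in\mathcal A\cap\mathcal L\}.$$

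**Condition 1.** *The following linear map, defined for $d\in\mathcal T$ and arbitrary real numbers $u_i^\nu$ $(i\in I_\nu)$, is onto $\mathbb R^n\times\mathbb R^{\mathcal A\setminus\mathcal L}$:*

$$H(d,u):=\begin{pmatrix}\Big(\sum_{i\in J_\nu}M_i^\nu(v_i^\nu)'(x)d+\sum_{i\in I_\nu}u_i^\nu M_i^\nu v_i^\nu(x)\Big)_{\nu=1}^N\\[2mm] \big(g_i'(x)d\big)_{i\in\mathcal A\setminus\mathcal L}\end{pmatrix}.$$

For the pattern of [9], this is equivalent to Condition 4 of that paper. Note that the active affine constraints may be linearly dependent. We call a game *regular on* a set $K\subseteq\mathbb R^n$ if Condition 1 holds at all matrix FJ points with $x\in K$, and *regular* if it is regular on $\mathbb R^n$.

## 4. Newton-type methods for the solution of scaled KKT systems

System (3.3) is used only in the analysis. The methods work with the KKT system, scaled once at the starting point.

Let $x^0\in\mathbb R^n$ and $\lambda^0\ge0$ be given. Put

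$$\Xi_\nu:=\Xi(\lambda^{0,\nu}),\qquad\tau_i^\nu:=\|\Xi_\nu P_i^\nu\|>0,\qquad S_i^\nu:=\Xi_\nu P_i^\nu/\tau_i^\nu\qquad(i\in I_\nu).$$

In terms of the scaled multipliers $\mu_i^\nu=\tau_i^\nu\lambda_i^\nu$, define

$$\Psi_\nu(x,\mu):=\Xi_\nu v_0^\nu(x)+\sum_{i\in I_\nu}\mu_i^\nu S_i^\nu v_i^\nu(x)=\Xi_\nu\sum_{i\in J_\nu}\lambda_i^\nu v_i^\nu(x).$$

With $\Psi=(\Psi_1,\dots,\Psi_N)$, slack variables $w\in\mathbb R^m$ and $z=(x,\mu,w)$, we consider

$$F(z):=\begin{pmatrix}\Psi(x,\mu)\\ g(x)+w\\ \big(\min\{w_i,\mu_i^\nu\}\big)_{\nu,\ i\in I_\nu}\end{pmatrix}=0\quad\text{s.t.}\quad z\in\Omega:=\{z\mid\mu\ge0,\ w\ge0\}.\tag{4.1}$$

Since the $\Xi_\nu$ are nonsingular, the $x$-parts of the solutions of (4.1) are exactly the points of $X$. The starting point is $z^0=(x^0,\mu^0,w^0)$ with

$$\mu_i^{0,\nu}:=\tau_i^\nu\lambda_i^{0,\nu},\qquad w^0:=\max\{0,-g(x^0)\}.$$

However large $\lambda^0$ is, Lemma 3.1 gives

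$$\|\Xi_\nu\|\le\chi,\qquad\|S_i^\nu\|=1,\qquad\mu_i^{0,\nu}S_i^\nu=M_i(\lambda^{0,\nu}),\qquad\mu_i^{0,\nu}\le\chi.\tag{4.2}$$

Choosing one argument in each minimum gives a continuously differentiable selection function $F^\sigma$. Let $G(z)$ be the Jacobian at $z$ of any selection function with $F^\sigma(z)=F(z)$. If $z^k\in\Omega$ and $F(z^k)\ne0$, the LP-Newton method [7] obtains $z^{k+1}$ from a solution of

$$\begin{aligned}\gamma\to\min_{z,\gamma}\quad\text{s.t.}\quad&\|F(z^k)+G(z^k)(z-z^k)\|\le\gamma\|F(z^k)\|^2,\\&\|z-z^k\|\le\gamma\|F(z^k)\|,\quad z\in\Omega.\end{aligned}\tag{4.3}$$

The constrained Levenberg–Marquardt method [6, 14] uses

$$\|F(z^k)+G(z^k)(z-z^k)\|^2+\|F(z^k)\|^2\|z-z^k\|^2\to\min_z\quad\text{s.t.}\quad z\in\Omega.\tag{4.4}$$

Both subproblems are always solvable. The first is a linear program for the maximum norm, and the second is a strongly convex quadratic program for the Euclidean norm.

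**Lemma 4.1.** *There is $\kappa>0$, depending only on the pattern, such that $\|F(z^0)\|\le\kappa\eta$ whenever $\lambda^0$ is an $\eta$-multiplier at $x^0$.*

*Proof.* Multiplying (2.1) by $\Xi_\nu$ gives $\Psi_\nu(x^0,\mu^0)=\sum_iM_i(\lambda^{0,\nu})e_i^\nu$, which has norm at most $\chi\eta$. Further, $0\le g_i(x^0)+w_i^0\le\eta$. Finally, $\mu_i^{0,\nu}>0$ implies $w_i^0\le\eta$. □

The central step is to solve the linearized system with a bound that is uniform over all scalings.

**Lemma 4.2.** *Let the game be regular on a compact set $K$. Then there are $\delta,\omega>0$ such that the following holds for every perturbation of the game with $\|p\|\le\delta$, every $x^0\in K$ and every $\lambda^0\ge0$. If $z\in\Omega$, $\|z-z^0\|\le\delta$ and $\|F(z)\|\le\delta$, then for each choice of $G(z)$ there is $z^+\in\Omega$ with*

$$F(z)+G(z)(z^+-z)=0,\qquad\|z^+-z\|\le\omega\|F(z)\|.$$

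*Proof.* Otherwise there is, for each $k$, a counterexample with $\delta=1/k$ and $\omega=k$. Denote its point $z$ by $(x^k,\mu^k,w^k)$ and its residual by $r_k\to0$. The functions $\Psi$ and $g$ depend on $k$ through the scaling and the perturbation, which we suppress in the notation.

By (4.2), we may pass to a subsequence along which $x^k\to\bar x\in K$, $\mu^k\to\bar\mu$, $\Xi_\nu\to M_0^\nu$ and $S_i^\nu\to\bar S_i^\nu$, and along which the same selection $\sigma$ is used. Put $M_i^\nu:=\bar\mu_i^\nu\bar S_i^\nu$ for $i\in I_\nu$. The starting values $\mu^0$ also tend to $\bar\mu$, so (4.2) shows that $M^\nu\in\mathcal M_\nu$. Since $r_k\to0$, we have $w^k\to-g(\bar x)$, and $(\bar x,M)$ is a matrix FJ point of the unperturbed game. Let $\mathcal A$, $\mathcal T$ and $H$ refer to this point.

Let $\mathcal Z$ be the set of pairs $(\nu,i)$ for which $\sigma$ selects $\mu_i^\nu$. Let $\mathcal W$ be the set of indices $i$ for which $\sigma$ selects $w_i$ for at least one player. All selected values are at most $r_k$. Hence $\bar\mu$ vanishes on $\mathcal Z$, and $\mathcal W\subseteq\mathcal A$.

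We seek $z^+=(x^k+d,\mu^+,w^+)\in\Omega$ with $\mu^+=0$ on $\mathcal Z$, $w^+=0$ on $\mathcal W$, and

$$\Psi(x^k,\mu^k)+\Psi'(x^k,\mu^k)(d,\mu^+-\mu^k)=0,\tag{4.5}$$

$$g(x^k)+g'(x^k)d+w^+=0.\tag{4.6}$$

First consider the linear system

$$g_i(x)\le0\quad(i\in\mathcal A\cap\mathcal L),\qquad g_i(x)=0\quad(i\in\mathcal W\cap\mathcal L).$$

It does not depend on $k$, it is solved by $\bar x$, and $x^k$ violates it by at most $2r_k$. By Hoffman's lemma [12], the distance to the solution set of a consistent linear system is at most a constant times the violation. So there is $\tilde d=O(r_k)$ such that $x^k+\tilde d$ is a solution. For $i\in\mathcal A$ define

$$w_i^+:=\begin{cases}-g_i(x^k+\tilde d)&\text{if }i\in\mathcal L,\\0&\text{if }i\in\mathcal W\setminus\mathcal L,\\w_i^k&\text{otherwise.}\end{cases}$$

These numbers are nonnegative, vanish on $\mathcal W$, and differ from $w_i^k$ by $O(r_k)$. Let $\tilde\mu$ arise from $\mu^k$ by setting the components in $\mathcal Z$ to zero. With $(\tilde d,\tilde\mu)$ in place of $(d,\mu^+)$, the rows $\mathcal A\cap\mathcal L$ of (4.6) hold exactly. Equation (4.5) and the rows $\mathcal A\setminus\mathcal L$ of (4.6) have a defect of order $O(r_k)$.

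To remove this defect, set

$$d=\tilde d+\hat d,\qquad\mu_i^{+,\nu}=\tilde\mu_i^\nu+\bar\mu_i^\nu u_i^\nu,\qquad\hat d\in\mathcal T.$$

The rows $\mathcal A\cap\mathcal L$ are unaffected. The change in the defective rows is a linear function of $(\hat d,u)$, and this linear map converges to $H$ as $k\to\infty$. By Condition 1, these maps have uniformly bounded right inverses for large $k$. Thus some $(\hat d,u)=O(r_k)$ removes the defect.

Where $\bar\mu$ vanishes, in particular on $\mathcal Z$, the vector $\mu^+$ agrees with $\tilde\mu\ge0$. Its other components are positive for large $k$. Finally, for $i\notin\mathcal A$ define $w_i^+$ by (4.6). Then $w_i^+=w_i^k+O(r_k)$, which is positive for large $k$.

We have found $z^+\in\Omega$ that solves the linearized system and has distance $O(r_k)$ from $(x^k,\mu^k,w^k)$. For large $k$ this contradicts the choice of the counterexamples. □

**Theorem 4.3.** *Let the game be regular on a compact set $K$. Then there are $\varepsilon,\omega>0$ such that the following holds for every perturbation with $\|p\|\le\varepsilon$, every $x^0\in K$ and every $\lambda^0\ge0$ with $\|F(z^0)\|\le\varepsilon$. Any sequence generated from $z^0$ by* (4.3) *or* (4.4) *terminates at, or converges Q-superlinearly to, a solution $\hat z$ of* (4.1), *and*

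$$\|\hat z-z^0\|\le2\omega\|F(z^0)\|.$$

*If the problem functions have locally Lipschitz continuous second derivatives, then*

$$\|z^{k+1}-\hat z\|\le C\|z^k-\hat z\|^2$$

*with $C$ independent of $k$, $p$, $x^0$ and $\lambda^0$.*

*Proof.* We follow the induction used in [7, 10] and keep track of uniformity. Take $\delta$ and $\omega$ from Lemma 4.2. By (4.2), the variables $x,\mu$ and the scaling matrices are uniformly bounded on all the balls $\|z-z^0\|\le\delta$. On these balls the maps $F$ therefore have a common Lipschitz constant $L$. Likewise, the Jacobians of all selection functions have a common nondecreasing modulus of continuity $\varphi$. In the Lipschitz case, $\varphi(s)=O(s)$. Choose $\varepsilon\in(0,\delta]$ with

$$2\omega\varepsilon\le\delta,\qquad\omega\big(\varepsilon+\varphi(\omega\varepsilon)\big)\le\tfrac12.$$

Write $r_k:=\|F(z^k)\|$. Suppose that $0<r_k\le2^{-k}r_0$ and $\|z^k-z^0\|\le2\omega r_0(1-2^{-k})$. Using the point $z^+$ of Lemma 4.2 for comparison, we see that the optimal value of (4.3) is at most $\omega$ and that of (4.4) is at most $\omega^2r_k^4$. For both methods it follows that

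$$\|z^{k+1}-z^k\|\le\omega r_k,\qquad\|F(z^k)+G(z^k)(z^{k+1}-z^k)\|\le\omega r_k^2.\tag{4.7}$$

In particular, $\|z^{k+1}-z^0\|\le2\omega r_0(1-2^{-k-1})\le\delta$.

On $\Omega$, each minimum in (4.1) lies between zero and either of its arguments. Hence $\|F\|\le\|F^\sigma\|$ on $\Omega$ for every $\sigma$. Applying this to the selection that defines $G(z^k)$ gives

$$r_{k+1}\le\omega\big(r_k+\varphi(\omega r_k)\big)r_k\le\tfrac12r_k.$$

This completes the induction. The iterates reach or converge to a solution $\hat z$, and $\|z^k-\hat z\|\le2\omega r_k$ for all $k$. Since also $r_k\le L\|z^k-\hat z\|$, we obtain

$$\|z^{k+1}-\hat z\|\le2\omega^2L\big(r_k+\varphi(\omega r_k)\big)\|z^k-\hat z\|,$$

and both rates follow. □

The uniformity in $\lambda^0$ turns this convergence result into an error bound in the space of strategies.

**Theorem 4.4.** *Let the game be regular. Then*

$$E\subseteq\{x\mid\beta(x)=0\}=\operatorname{cl}X.$$

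*If $X\ne\emptyset$, then for every compact set $K$ there is $C>0$ with*

$$C^{-1}\beta(x)\le\operatorname{dist}[x,X]\le C\beta(x)\qquad(x\in K).$$

*If the game is also player-convex, then $X$ is dense in $E$, and $X$ may be replaced by $E$ in the preceding statement.*

*Proof.* Let $K$ be compact, $x\in K$ and $\beta(x)<\eta\le\varepsilon/\kappa$. Apply Lemma 4.1 and Theorem 4.3 to an $\eta$-multiplier at $x$. This gives a point of $X$ within $2\omega\kappa\eta$ of $x$. Letting $\eta$ decrease to $\beta(x)$, we obtain

$$\operatorname{dist}[x,X]\le2\omega\kappa\,\beta(x)\qquad\text{if }x\in K,\ \beta(x)<\varepsilon/\kappa.\tag{4.8}$$

Thus every zero of $\beta$ lies in $\operatorname{cl}X$. If $X\ne\emptyset$, the upper bound extends to the rest of $K$ because the distance is bounded there.

Conversely, $\beta$ vanishes on $X$ and is Lipschitz continuous on bounded sets. So it vanishes on $\operatorname{cl}X$, and the lower bound holds. The remaining assertions follow from Proposition 2.3(a) and, in the player-convex case, from $X\subseteq E$. □

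**Corollary 4.5.** *Let the game be regular and player-convex with $E\ne\emptyset$, and let $K$ be compact. There are $C,\varepsilon_0>0$ such that the following statements hold for all $x\in K$.*

(a) *If $y^\nu$ is a best response to $x^{-\nu}$ for every $\nu$, then*
$$\operatorname{dist}[x,E]\le C\Big(\|\max\{0,g(x)\}\|+\sum_\nu\|y^\nu-x^\nu\|\Big).$$

(b) *If $g(x)\le0$ and no player can gain more than $\alpha\ge0$ by a feasible unilateral deviation, then $\operatorname{dist}[x,E]\le C\sqrt\alpha$.*

(c) *Let $E(p)$ be the equilibrium set of the perturbed game. If $\|p\|,\|\tilde p\|\le\varepsilon_0$ and $x\in E(p)$, then $\operatorname{dist}[x,E(\tilde p)]\le C\|p-\tilde p\|$.*

*Proof.* Since $\operatorname{dist}[\cdot,E]$ is bounded on $K$, we may assume $\sum_\nu\|y^\nu-x^\nu\|\le1$ in (a) and $\alpha\le1$ in (b).

(a) Proposition 2.3 gives $\beta_\nu(y^\nu,x^{-\nu})=0$. Hence $\beta_\nu(x)=O(\|y^\nu-x^\nu\|)$ by Lemma 2.2, and Theorem 4.4 applies.

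(b) Let $y^\nu$ minimize $\theta_\nu(y,x^{-\nu})+\|y-x^\nu\|_2^2$ over the feasible set of player $\nu$. A minimizer exists because $\theta_\nu\ge\theta_\nu(x)-\alpha$ on this closed set. Comparison with $x^\nu$ gives $\|y^\nu-x^\nu\|_2^2\le\alpha$. The game with the modified objective belongs to $\mathcal D$, and its function $\beta_\nu$ vanishes at $(y^\nu,x^{-\nu})$. Lemma 2.2 yields $\beta_\nu(x)=O(\sqrt\alpha)$ for the original game, and Theorem 4.4 applies again.

(c) By Proposition 2.3 and Lemma 2.2, the backward error of $x$ in the game perturbed by $\tilde p$ is $O(\|p-\tilde p\|)$. Theorem 4.3, and hence (4.8), holds uniformly for small perturbations. The perturbed game is player-convex, so its KKT points are equilibria. □

**Remark 4.6.** For a regular game, any bounded sequence with $\liminf_k\beta(x^k)=0$ reaches, after finitely many steps, a point from which Theorem 4.3 applies. No bound on multipliers is needed for this transition.

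For example, suppose that all players have the same objective $\theta$, that $I_\nu$ contains every constraint depending on $x^\nu$, and that the feasible set is compact. Starting at a feasible point, let the players in turn minimize $\theta$ plus the squared distance to their current strategy, as in the regularized Gauss–Seidel method of [8]. Each step lowers $\theta$ by at least its squared length, so the steps tend to zero. Proposition 2.3 and Lemma 2.2 then give $\beta(x^k)\to0$.

## 5. Generic satisfaction of the rank condition

It remains to show that regularity is typical within every pattern. As in the work of Spingarn and Rockafellar on nonlinear programs [17], we apply Sard's theorem to a finite-dimensional family. We use the following form [11, Chapter 2, §3]. Let $Y$ be a smooth manifold, and let $\Phi:Y\times\mathcal P\to\mathbb R^s$ be a $C^\infty$ map whose derivative is onto at all its zeros. Then, for almost every $p$, the derivative of $\Phi(\cdot,p)$ is onto at all zeros of $\Phi(\cdot,p)$.

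**Theorem 5.1.** *Let a game in $\mathcal D$ with $C^\infty$ problem functions be given. For almost every $p\in\mathcal P$, the perturbed game is regular.*

*Proof.* Fix a set $\mathcal A\subseteq\{1,\dots,m\}$ and, for each player, an ordered partition of $J_\nu$ with its projectors $R_i^\nu$. The set

$$Y_{\mathcal A}:=\{x\mid g_i(x)=0\ \text{ for }i\in\mathcal A\cap\mathcal L\}$$

does not depend on $p$. If it is empty, $\mathcal A$ never occurs as an active set. Otherwise it is an affine subspace. For $x\in Y_{\mathcal A}$ and positive numbers $t_i^\nu$ $(i\in J_\nu)$, define

$$\Phi(x,t,p):=\begin{pmatrix}\Big(\sum_{i\in J_\nu}t_i^\nu R_i^\nu\big(v_i^\nu(x)+a_i^\nu\big)\Big)_{\nu=1}^N\\[2mm]\big(g_i^p(x)\big)_{i\in\mathcal A\setminus\mathcal L}\end{pmatrix},$$

where $g_i^p$ is the perturbed constraint from (1.3).

We claim that the derivative of $\Phi$ with respect to $(t,p)$ is onto everywhere. The parameters $b_i$ produce arbitrary changes in the lower block and leave the upper block unchanged. So only the upper block has to be examined. Its $\nu$-th part involves only $t_i^\nu$ and $a_i^\nu$, and the players can be treated separately.

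Varying $a_i$ produces the subspace $R_iW_i$. Varying $t_i$ produces the multiples of $R_i(v_i(x)+a_i)$. By (1.2), these together span $R_iV_i$. Moreover,

$$\sum_{i\in B_l}R_iV_i=Q_lU_l=\operatorname{range}Q_l,$$

and the ranges of the $Q_l$ span $\mathbb R^{n_\nu}$. This proves the claim.

There are finitely many choices of $\mathcal A$ and of the partitions. Hence, for almost every $p$, zero is a regular value of all the maps $\Phi(\cdot,\cdot,p)$. Fix such a $p$, and from now on let $v_i^\nu$ and $g_i$ denote the perturbed functions.

Let $(x,M)$ be a matrix FJ point with active set $\mathcal A$. Lemma 3.1 provides partitions, numbers $t_i^\nu>0$ and nonsingular matrices $D_\nu$ with $D_\nu M_i^\nu=t_i^\nu R_i^\nu P_i^\nu$. The projector $P_i^\nu$ fixes the values of $v_i^\nu$ and of its derivative. Therefore $\Phi(x,t,p)=0$. The derivative of $\Phi(\cdot,\cdot,p)$ in the direction $(d,(u_i^\nu t_i^\nu))$, $d\in\mathcal T$, has the upper components

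$$D_\nu\Big(\sum_{i\in J_\nu}M_i^\nu(v_i^\nu)'(x)d+\sum_{i\in J_\nu}u_i^\nu M_i^\nu v_i^\nu(x)\Big)$$

and the lower components $g_i'(x)d$. By (3.3), subtracting $u_0^\nu$ from every $u_i^\nu$ does not change this expression. Thus the derivative remains onto under the restriction $u_0^\nu=0$ for all $\nu$. Since the $D_\nu$ are nonsingular, $H$ is onto. □

For $C^2$ data we obtain the following topological statement.

**Corollary 5.2.** *Equip $\mathcal D$ with the topology of $C^2$ convergence on compact sets. For every compact $K$, the games that are regular on $K$ form an open and dense subset of $\mathcal D$. The same holds within the player-convex games in $\mathcal D$.*

*Proof.* Convolution with a nonnegative symmetric mollifier preserves affine functions, (1.2) and player-convexity. Together with Theorem 5.1, this gives density.

For openness, let a sequence of games converge to a game that is regular on $K$. Suppose that the $k$-th game has a matrix FJ point $(x^k,M^k)$ with $x^k\in K$ that violates Condition 1. By Lemma 3.1, a subsequence converges to a matrix FJ point of the limit game. Its active set $\mathcal A$ contains the active set $\mathcal A_k$ at $x^k$ for large $k$.

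The maps $H$ formed with the data at $(x^k,M^k)$, but with the set $\mathcal A$, converge to a surjective map. Hence they are surjective for large $k$. Replacing $\mathcal A$ by $\mathcal A_k$ only enlarges the domain and deletes rows, so surjectivity is kept. This is a contradiction. □

Combining Theorem 5.1 with Lemma 4.1 and Theorems 4.3 and 4.4 gives the main result.

**Theorem 5.3.** *Let a player-convex game in $\mathcal D$ with $C^\infty$ problem functions be given. For almost every $p\in\mathcal P$, the perturbed game has the following properties. The set $X$ is dense in $E$. If $E\ne\emptyset$, then Corollary 4.5 applies, and for every compact $K$ there are $\varepsilon,C>0$ such that:*

(a) *For all $x\in K$,*
$$C^{-1}\beta(x)\le\operatorname{dist}[x,E]\le C\beta(x).$$
*In particular, every $x^0\in K$ with $\operatorname{dist}[x^0,E]<\varepsilon/C$ has an $\eta$-multiplier with $\eta\le\varepsilon$.*

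(b) *If $\lambda^0$ is an $\eta$-multiplier at $x^0\in K$ with $\eta\le\varepsilon$, then the LP-Newton method and the constrained Levenberg–Marquardt method for* (4.1), *started at $z^0$, terminate at or converge Q-quadratically to a solution. Its $x$-part $\hat x$ is an equilibrium, and $\|\hat x-x^0\|\le C\eta$.*

The constants come from compactness arguments, and we make no claim about their size.

## 6. Two examples

The first example shows that scalar FJ multipliers cannot replace the matrix-valued ones.

**Example 6.1.** Player 1 controls $(x_1,x_2)$ and player 2 controls $x_3$. They share one constraint. With $\alpha_1,\alpha_2>0$, let

$$\theta_1=\tfrac12(x_1-\alpha_1)^2+\tfrac12x_2^2,\qquad\theta_2=\tfrac12(x_3-\alpha_2)^2,\qquad g=\tfrac12x_1^2+x_3.$$

For the minimal pattern, every small perturbation (1.3) gives a game of the same form, up to a translation of $x$ and constants in the objectives. The statements below therefore hold on an open subset of $\mathcal P$.

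The equilibria are the points $(s,0,-s^2/2)$ with $0\le s\le\alpha_1$. The origin has no KKT multiplier for player 1. The FJ system used in [9] is

$$\begin{gathered}\xi_1(x_1-\alpha_1)+\lambda^1x_1=0,\qquad\xi_1x_2=0,\qquad\xi_2(x_3-\alpha_2)+\lambda^2=0,\\ \xi_\nu+\lambda^\nu=1,\qquad\min\{-g(x),\lambda^\nu\}=0\qquad(\nu=1,2),\end{gathered}\tag{6.1}$$

subject to $\xi\ge0$, $\lambda\ge0$ and $g(x)\le0$. For every real $s$ it has the solution $\zeta(s)$ given by

$$x=(0,s,0),\qquad\xi_1=0,\qquad\xi_2=1/(1+\alpha_2),\qquad\lambda^\nu=1-\xi_\nu.$$

Only $\zeta(0)$ corresponds to an equilibrium.

*The local error bound fails at $\zeta(0)$.* For small $t>0$ take

$$x=(\alpha_1t,\ t,\ -\alpha_1^2t^2/2),\qquad\xi_1=t,\qquad\xi_2=1/(1+\alpha_2-x_3),\qquad\lambda^\nu=1-\xi_\nu.$$

The only nonzero residual in (6.1) is $\xi_1x_2=t^2$. Every solution has $\xi_1=0$ or $x_2=0$, so the distance to the solution set is at least $t$.

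*The points $\zeta(s)$ with $s\ne0$ attract the methods.* Near such a point, (6.1) is smooth and both minimum equations reduce to $g(x)=0$. The Jacobian of the six resulting equations with respect to $(x_1,x_3,\xi,\lambda)$ is nonsingular. Indeed, for a vector in its kernel, the components belonging to $\xi_1$, $\lambda^1$, $x_1$, $x_3$ and $(\xi_2,\lambda^2)$ vanish in this order. Hence the nearby solutions are the points $\zeta(s')$, and a local error bound holds.

Using a nearest solution for comparison in the subproblems gives estimates of the form (4.7) for system (6.1). The induction in the proof of Theorem 4.3 then shows that both methods, started at any feasible point close enough to $\zeta(s)$, converge to some $\zeta(s')$ with $s'\ne0$. Thus every neighborhood of $\zeta(0)$ contains a nonempty relatively open set of feasible starting points from which the limit is not an equilibrium.

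The matrix multipliers retain the missing equation. For player 1, letting $\lambda\to\infty$ in (3.1) gives $M_0=\operatorname{diag}(0,1)$ and $M_1=\operatorname{diag}(1,0)$. The stationarity equation in (3.3) then reads $x_1=x_2=0$.

The second example shows that the terms $a_i^\nu$, $i\in I_\nu$, cannot be omitted from (1.3), even for one convex polynomial constraint.

**Example 6.2.** Three players control one variable each, minimize $\theta_\nu=-\alpha_\nu x_\nu$ with $\alpha_\nu>0$, and share the constraint

$$g(x)=(x_1-x_2)^2+x_2^4+x_3+b\le0.$$

A point is an equilibrium exactly if $g$ vanishes there and all partial derivatives of $g$ are nonnegative. Hence

$$E=\{x\mid g(x)=0,\ 0\le x_1-x_2\le2x_2^3\}\subseteq\{x\mid x_2\ge0\}.$$

At $x=(-t,-t,-t^4-b)$ with $t>0$, we have $g(x)=0$ and $\nabla g(x)=(0,-4t^3,1)^\top$. For every $\eta>4t^3$, changes of size at most $\eta$ make all three partial derivatives positive, so an $\eta$-multiplier exists. Thus $\beta(x)\le4t^3$, whereas $\operatorname{dist}[x,E]\ge t$. The error bound of Theorem 5.3 fails for all $\alpha_1,\alpha_2,\alpha_3>0$ and all $b$.
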